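# Concave Multi-Armed Bandits with Hidden Arm Positions

Claude

*Autonomous unpublished manuscript*

## I. Introduction

If the expectations of $n$ arms form a concave sequence, a near-optimal arm can be found by sampling only a few of them [1]. Such a search uses both the shape of the sequence and the position of every arm in it. We ask how much concavity is worth when the positions are hidden, or known only approximately. We have not found this question in the literature.

As in [1], rewards are 1-subgaussian and the expectations are not assumed to be bounded. Let $0<\varepsilon\le1$ be the accuracy, $0<\delta\le1/10$ the error probability, and $L=\log(1/\delta)$. We prove the following.

- If the arms occupy a $d$-dimensional cubic grid in an unknown arrangement, the optimal expected number of samples is $\Theta(n+n^{1-1/d}L/\varepsilon^2)$ for every fixed $d$. For $d\ge2$ this can be guaranteed on every run.
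- If the arms lie on a line, each within a known distance $D$ of its nominal position, the optimal expected number is $\Theta(\log n+D+L/\varepsilon^2)$. A guarantee on every run multiplies the last term by $\Theta(\log^2(2+\min\{D,L\}))$.

Without structure the complexity is $\Theta(nL/\varepsilon^2)$ [2], [3]. On a line, concavity therefore turns this product into a sum even when nothing is known about the order.

For known positions on a line, [1] gives $\mathcal O(\varepsilon^{-2}(\log^2n+L\log n))$, and [4] gives $\mathcal O(\varepsilon^{-2}(\log n+L))$ for small $\delta$. For bounded functions on an interval, [5] gives $\mathcal O(\varepsilon^{-2}L\log^4L)$. All three methods use the positions.

Unordered arms with polynomially growing gaps are studied in [6]–[8]. For expectations in $[0,1]$, the instance-dependent bound of [8] and our Lemma 1 would give the $\varepsilon$-dependent upper bounds up to polylogarithmic factors. A squared logarithm as the price of a fixed budget was discovered for infinitely many arms in [9], [10], and we use ideas from both.

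## II. Multi-armed Bandits

Arm $i$ yields independent, identically distributed rewards with expectation $\mu_i$. Let $r^*=\max_i\mu_i$. The *gap* of arm $i$ is $\Delta_i=r^*-\mu_i$, and the arm is *$\varepsilon$-optimal* if $\Delta_i\le\varepsilon$.

**Definition 1.** *A possibly randomized algorithm is $(\varepsilon,\delta)$-PAC for a class of problems if, on each of them, it stops almost surely and returns an $\varepsilon$-optimal arm with probability at least $1-\delta$.*

**Definition 2.** *$T_{\max}$ is the least $T$ for which some $(\varepsilon,\delta)$-PAC algorithm never takes more than $T$ samples. $T_{\rm avg}$ is the infimum, over $(\varepsilon,\delta)$-PAC algorithms, of the worst-case expected number of samples.*

The sample complexity studied in [1] corresponds to $T_{\max}$. Clearly $T_{\rm avg}\le T_{\max}$. Throughout, $0<\varepsilon\le1$, $0<\delta\le1/10$, and implied constants are absolute. Samples are fresh unless their reuse is stated.

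## III. Subgaussian Random Variables

A variable $X$ is $\sigma$-subgaussian if $\mathbb Ee^{z(X-\mathbb EX)}\le e^{z^2\sigma^2/2}$ for all real $z$.

**Statement 1** ([11, Ch. 5]). *For $x>0$, each of the events $X\ge\mathbb EX+x$ and $X\le\mathbb EX-x$ has probability at most $e^{-x^2/(2\sigma^2)}$. An average of $t$ independent 1-subgaussian variables, taken with arbitrary fixed signs, is $t^{-1/2}$-subgaussian.*

We also need the guarantee of Median Elimination [2] for subgaussian rewards. We recall the standard knockout proof.

**Statement 2.** *Given a list of $k$ 1-subgaussian arms, $\mathcal O(k(1+\eta^{-2}\log(2/\delta')))$ samples suffice to find an entry within $\eta$ of the best one with probability at least $1-\delta'$.*

*Proof.* In round $j\ge0$, pair the remaining entries, with at most one bye. Sample each paired entry $\lceil4\zeta_j^{-2}\log(2^{j+1}/\delta')\rceil$ times, where $\zeta_j=(\eta/4)(3/4)^j$, and keep the one with the higher mean in each pair. The best remaining expectation drops by more than $\zeta_j$ with probability at most $\delta'2^{-j-1}$, and $\sum\zeta_j=\eta$. Round $j$ samples at most $2k2^{-j}$ entries, so the costs sum to the stated bound. □

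## IV. Concave Arms with Hidden Positions

**Assumption 1.** *Every reward distribution is 1-subgaussian.*

**Assumption 2.** *There are $n=q^d$ arms, where $q\ge2$ and $d\ge1$ are known. Their expectations are $\mu_i=f(\pi(i))$, where $f:\mathbb R^d\to\mathbb R$ is an unknown concave function and $\pi$ is an unknown bijection from the arms to $\{0,\dots,q-1\}^d$.*

**Theorem 1.** *Under Assumptions 1–2 with $d\ge2$,*
$$\Omega\Big(n+\frac{n^{1-1/d}L}{\varepsilon^2}\Big)\le T_{\rm avg}\le T_{\max}\le\mathcal O\Big(n+\frac{d^2n^{1-1/d}L}{\varepsilon^2}\Big).$$

On a line we also allow partial knowledge of the order.

**Assumption 3.** *The dimension is $d=1$, the arms are numbered $0,\dots,n-1$, and $|\pi(i)-i|\le D$ for a known integer $0\le D\le n-1$.*

Thus $D=0$ is the setting of [1], while $D=n-1$ hides the order completely.

**Theorem 2.** *Under Assumptions 1–3,*
$$T_{\rm avg}=\Theta\Big(\log n+D+\frac L{\varepsilon^2}\Big),\qquad T_{\max}=\Theta\Big(\log n+D+\frac L{\varepsilon^2}\log^2(2+\min\{D,L\})\Big).$$
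*One algorithm attains both upper bounds.*

Put $\alpha=\varepsilon/10$ and $\eta_s=2^s\alpha$. An arm is *good* if its gap is at most $\alpha$. Let $G$ be the set of good arms, let $m=|G|$, and let $N(x)$ count the arms with gap at most $x$. The algorithms do not know $m$.

The following consequence of concavity does not depend on $\pi$.

**Lemma 1.** *Under Assumption 2, for every integer $K\ge1$,*
$$N(K\alpha)\le\kappa Km^{1/d},\qquad\text{where }\kappa=2d^2q^{d-1}.$$

*Proof.* Let $B$ be the set of grid points where $f\ge r^*-K\alpha$. Put $h=\lfloor m^{1/d}\rfloor+1\le2m^{1/d}$ and $w=dKh$. It suffices to rule out $|B|>dwq^{d-1}$.

The set $B$ meets each grid line parallel to the coordinate vector $e_j$ in consecutive points. Hence at most $wq^{d-1}$ points $x\in B$ have $x+we_j\notin B$. If $|B|>dwq^{d-1}$, some $x\in B$ has $x+we_j\in B$ for every $j$. By concavity, $B$ then contains the cube $x+\{0,\dots,Kh-1\}^d$.

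Let $p$ be the position of an optimal arm. The cube contains $h^d$ points $z\equiv p\pmod K$. For each of them, $p+(z-p)/K$ is a grid point where $f\ge r^*-\alpha$. This gives $m\ge h^d>m$, a contradiction. □

## V. Choosing among Nominated Arms

A *nomination* is a pair $(a,y)$ consisting of an arm and a value. It is *sound* if $\Delta_a\le3\alpha$ and $|y-r^*|\le2\alpha$. Later sections produce nominations that are sound with probability at least $9/10$, and Algorithm 1 raises the confidence. Its third step follows [10]. The falling threshold in its fourth step is due to [9].

**Algorithm 1**

1. Set $M=\lceil10\log(10/\delta)\rceil$ and $b=\lceil4/\alpha^2\rceil$. Generate $M$ independent nominations. Let $\lambda$ be a median of their values minus $6\alpha$.
2. Let $k$ be the number of distinct nominated arms, and $c_a$ the number of nominations of arm $a$. Set $J=\lceil\log_2(k+1)\rceil$ and $\gamma=\alpha/J$.
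3. Repeat $J^2$ times: choose a nomination uniformly, sample its arm $bM$ times, and return the arm if the mean is at least $\lambda$.
4. For each nominated arm $a$ in turn, set $t_a=b\max\{c_a,\lceil M/k\rceil\}$ and start a new sample. For $j=0,1,\dots$, extend this sample to size $2^jt_a$.
   - If its mean is below $\lambda-j\gamma$, reject $a$ and move to the next arm.
   - Otherwise, if $2^jt_a\ge bM$, return $a$.
5. If all arms are rejected, or step 4 is about to exceed $8bMJ^2$ samples, return any arm.

**Lemma 2.** *Steps 3–4 always take $\mathcal O(\varepsilon^{-2}L\log^2(2+k))$ samples. If each nomination is sound with probability at least $9/10$, they take $\mathcal O(\varepsilon^{-2}L)$ samples in expectation, and the output is $\varepsilon$-optimal with probability at least $1-\delta/2$.*

*Proof.* The first claim holds by construction. By Hoeffding's inequality, at least $2M/3$ nominations are sound except with probability $e^{-M/10}\le\delta/10$. Condition on such a list. Then $r^*-8\alpha\le\lambda\le r^*-4\alpha$. Hence soundly nominated arms have $\mu_a\ge\lambda+\alpha$, and arms that are not $\varepsilon$-optimal have $\mu_a<\lambda-2\alpha$.

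Imagine the tests of step 4 carried out independently for all $k$ arms, without the cap. There are three ways to fail.

*A wrong arm is accepted.* Since $t_a\ge bM/k$, each test ends with $j\le J$. Acceptance in either step thus requires a mean of at least $\lambda-\alpha$ over at least $bM$ samples. The total probability is at most $(J^2+k)e^{-2M}\le e^{-M}$.

*All arms are rejected.* A soundly nominated arm is rejected with probability at most $\sum_{j\ge0}e^{-2^{j+1}c_a}\le e^{-c_a}$. By independence, all of them are rejected with probability at most $e^{-2M/3}$.

*The cap is exceeded.* Let $C_a=2^jt_a$ if $a$ is rejected at some $j\ge1$, and $C_a=0$ otherwise. If $C_a=c>0$, the mean of the first $c/2$ samples exceeds the mean of all $c$ by more than $\gamma$. This difference is centered and $c^{-1/2}$-subgaussian, so $\mathbb P(C_a=c)\le e^{-c\gamma^2/2}$. Treating the values with $c\gamma^2\le4$ together gives
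$$\mathbb Ee^{\gamma^2C_a/4}\le e+\sum_{i\ge0}e^{-2^i}\le e^2.$$
Therefore $\sum_aC_a\le12M/\gamma^2$ except with probability $e^{2k-3M}\le e^{-M}$. Also $\sum_at_a\le3bM$, and an accepted arm uses at most $2bM$ samples. The total is then at most $5bM+12M/\gamma^2\le8bMJ^2$.

The four exceptional probabilities sum to less than $\delta/2$.

For the list fixed above, each trial in step 3 returns with probability at least $1/2$. The expected cost is thus at most $2bM+2^{-J^2}8bMJ^2\le6bM$. The other lists contribute $\mathcal O(bM)$, because $\delta\log^2(2+M)=\mathcal O(1)$. □

**Remark 1.** *By the last estimate, the bound on the expectation also holds if the hypothesis on the nominations depends on an earlier phase that fails with probability at most $\delta$.*

## VI. Hidden Positions on a Grid

Let $d\ge2$ and $W=n+\kappa L/\alpha^2$. Algorithm 2 is exponential-gap elimination [12] with an early stop. By Lemma 1, continuing is too expensive only when there are many good arms, and then random draws will find one.

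**Algorithm 2**

Let $S$ contain all arms, and let $s_0$ be the least $s\ge3$ with $\eta_s^2\ge L$. For $s=s_0,s_0-1,\dots,3$:

1. Set $w_s=|S|\max\{1,L/\eta_s^2\}/W$. If $\sum_{j=s}^{s_0}\sqrt{w_j}>10$, leave the loop.
2. Set $\delta_s=\delta w_s/5000$. Apply Statement 2 to $S$ with accuracy $\eta_s/8$ and error probability $\delta_s$, obtaining an arm $a$.
3. Sample each arm of $S$ $\lceil128\eta_s^{-2}\log(1/\delta_s)\rceil$ times. Keep the arms with $\hat\mu_i\ge\hat\mu_a-\eta_s/2$.

Return $P=S$.

**Lemma 3.** *Algorithm 2 always takes $\mathcal O(W)$ samples. With probability at least $1-\delta/2$,*
$$|P\cap G|\ge m/2\qquad\text{and}\qquad|P|\le11mW\alpha^2/L.$$

*Proof.* An executed round has $w_s\le100$ and costs
$$\mathcal O\big(Ww_s(1+\max\{0,\log(1/w_s)\})\big)=\mathcal O(W\sqrt{w_s}).$$
Step 1 gives the first claim. It also ensures that $\sum\delta_s\le\delta/50$ on every run.

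Call an estimate in step 3 *inaccurate* if its error exceeds $\eta_s/8$. Given the past, this has probability at most $2\delta_s$. By Markov's inequality and a union bound, the following hold except with conditional probability $19\delta_s$: step 2 succeeds, $\hat\mu_a$ is accurate, and at most $|S|/8$ estimates are inaccurate.

Each good arm ever receives an inaccurate estimate with probability at most $2\delta/50$. So at least half of the good arms never do, except with probability $4\delta/50$. Assume all these events, which fail with total probability at most $23\delta/50$.

Since $\hat\mu_a\le r^*+\eta_s/8$, accurately estimated good arms survive. In particular $S$ always contains a good arm, so $\hat\mu_a\ge r^*-3\eta_s/8$. Accurately estimated survivors therefore have gap at most $\eta_s$.

Let $S_s$ be the set after round $s$, with $|S_{s_0+1}|=n$. Then $|S_s|\le N(\eta_s)+|S_{s+1}|/8$. Lemma 1 and $m^{1/d}\le\sqrt m$ yield
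$$|S_s|\le\tfrac43\kappa2^s\sqrt m+n8^{s-s_0-1}.\tag{1}$$
We have $w_{s_0}\le1$. For $s<s_0$ we have $1<L/\eta_s^2\le4^{s_0-s}$, so (1) gives
$$w_s\le\tfrac83\sqrt m\,2^{-s}+2^{s-s_0}.$$

Let $s_*$ be the least $s\ge3$ with $2^s\ge\sqrt m$, and let $\sigma=\min\{s_0,s_*\}$. Down to round $\sigma$, the sum in step 1 is at most $(\sqrt{8/3}+1)/(1-2^{-1/2})<10$. Hence round $\sigma$ is executed. Using $2^\sigma\le8\sqrt m$ and $4^{-s_0}\le\alpha^2/L$ in (1),
$$|P|\le\tfrac{32}3\kappa m+8nm\alpha^2/L\le11mW\alpha^2/L.\qquad\square$$

*Proof of the upper bound in Theorem 1.* Run Algorithm 2. To nominate, draw $\lceil88W\alpha^2/L\rceil$ arms independently and uniformly from $P$. Apply Statement 2 to them with accuracy $\alpha/2$ and error probability $1/25$. Report the winner and the mean of $\lceil32/\alpha^2\rceil$ further samples of it. This costs $\mathcal O(W/L)$.

On the event of Lemma 3, the draws miss $G$ with probability at most $e^{-4}$. The final mean errs by more than $\alpha/2$ with probability at most $2e^{-4}$. The nomination is thus sound with probability at least $1-3e^{-4}-1/25>9/10$.

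Now apply Algorithm 1. Since $\log^2(2+n)=\mathcal O(d^2q)=\mathcal O(\kappa)$, the total cost is always $\mathcal O(W)$. The error probability is at most $\delta$. □

## VII. Displaced Arms in 1D

Here Lemma 1 reads $N(K\alpha)\le2Km$. We first use the labels to reduce the problem to $\mathcal O(D+1)$ arms, and afterwards ignore the labels.

Algorithm 3 adapts the three-point test of [1]. Its precision starts coarse, because a flat-looking window already shows that $m$ is large.

**Algorithm 3**

Start with the window of labels $[x,y]=[0,n-1]$, and write $\ell=y-x$. For $s=40+\lceil\log_{8/7}n\rceil,\dots,1$, as long as $\ell\ge32(D+1)$:

1. Set $\rho=4\alpha(8/7)^{\max\{s-40,0\}}$ and $x_j=x+\lfloor j\ell/4\rfloor$ for $j=1,2,3$.
2. Sample each $x_j$ $\lceil128\rho^{-2}\log(24\cdot2^s/\delta)\rceil$ times. Let $\hat r$ be the largest mean.
3. If $\hat\mu_{x_1}<\hat r-\rho/2$, set $x=x_1-2D$. Otherwise, if $\hat\mu_{x_3}<\hat r-\rho/2$, set $y=x_3+2D$. Otherwise, if $s\le40$, return $A=\{x_2\}$.

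Return the window as $A$ if $\ell<32(D+1)$, and any singleton otherwise.

**Lemma 4.** *Algorithm 3 always takes $\mathcal O(\log n+L/\varepsilon^2)$ samples, and $|A|\le32(D+1)$. With probability at least $1-\delta/4$, either $A\supseteq G$ or $A$ consists of one $\varepsilon$-optimal arm.*

*Proof.* The cost follows by summing the sample sizes. Except with probability $\delta/4$, every estimate has error at most $\rho/8$. Assume this. The positions $z_j=\pi(x_j)$ satisfy
$$z_{j+1}-z_j\ge\ell/4-1-2D\ge3\ell/16.$$

Suppose the left end is cut. Then $f(z_j)>f(z_1)+\alpha$ for some $j>1$. By concavity no position at or below $z_1$ is good, and all removed labels have such positions. The right end is symmetric. Thus a cut preserves $G\subseteq[x,y]$, and it multiplies $\ell$ by at most $7/8$.

Suppose there is no cut. Since $f(z_2)\ge\min\{f(z_1),f(z_3)\}$, the three expectations lie within $3\rho/4$ of each other. An optimal position is at distance at most $\ell/2+1+2D\le9\ell/16$ from $z_2$. Extending the chord from the opposite side of $z_2$ gives $\Delta_{x_2}\le9\rho/4$. For $s\le40$ this is less than $\varepsilon$.

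Still without a cut, all positions between $z_1$ and $z_3$ have gap at most $3\rho$. Hence
$$3\ell/8\le N(3\rho)\le2m\lceil3\rho/\alpha\rceil\le8m\rho/\alpha,$$
which implies $\ell\le25m(7\rho/8)/\alpha$.

By induction, $\ell\le25m\rho/\alpha$ before every round $s\ge40$. So $\ell\le100m$ before round 40, and from then on every round cuts or returns. Forty cuts would give $\ell<m/2\le(\ell+1)/2$, that is, $\ell<1$. The arbitrary singleton is therefore never returned. □

For the analysis, suppose from now on that $A\supseteq G$. Let $s_1$ be the least integer $s\ge15$ with $3^s\ge256/\alpha^2$.

Algorithm 4 removes most arms with large gaps. Its estimates need to be accurate only for most arms, and a large surviving set needs fewer samples per arm.

**Algorithm 4**

Set $S=A$ and $\Lambda=\log(4|A|^2/\delta)$. Sample every arm of $A$ once. For $s=\lceil\log_2|A|\rceil,\dots,s_1+1$ (possibly no rounds):

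1. Set $u=|S|/3^s$ and $t=\lceil512\Lambda/(u\eta_s^2)\rceil$.
2. For $i\in S$, let $\hat\mu_i$ be the mean of its first $t$ samples in this algorithm, drawing only those still missing.
3. Let $\lambda$ be the $\lceil u\rceil$-th largest of these means. Keep the arms with $\hat\mu_i\ge\lambda-\eta_s/2$.

Return $P=S$.

**Lemma 5.** *Algorithm 4 always takes $\mathcal O(|A|+L/\varepsilon^2)$ samples. If $A\supseteq G$, then with probability at least $1-\delta/4$,*
$$|P\cap G|\ge m/2\qquad\text{and}\qquad|P|\le5\cdot2^{s_1}m.\tag{2}$$

*Proof.* Round $s$ draws at most $|S|(t-1)\le512\Lambda(3/4)^s/\alpha^2$ new samples. As $(3/4)^{s_1}\le3^{-s_1/4}\le\sqrt\alpha$, the sum is $\mathcal O(\Lambda\alpha^{-3/2})$. The first claim follows from $\alpha^{-3/2}\log|A|\le\alpha^{-2}+\log^4|A|$.

Because samples are reused, we define the favorable event without reference to $S$. Fix a round $s$ and an integer $k\in[m/2,|A|]$, and compute $u,t$ as if $|S|=k$. Call $i\in A$ *inaccurate* if the mean of its first $t$ potential samples errs by more than $\max\{\eta_s,\Delta_i\}/8$. Let $p_i$ be the probability of this, and let $F$ count the inaccurate arms.

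Put $\beta=t\eta_s^2/256$. Then $\beta\ge(4/3)^s\ge4s$ and $\beta u\ge2\Lambda$. Statement 1 gives
$$e^\beta p_i\le2\exp\big(-\beta\max\{1,\Delta_i/\eta_s\}^2\big).$$
Group the arms by the interval $[2^j,2^{j+1})$ containing $\max\{1,\Delta_i/\eta_s\}$. By Lemma 1 and $m\le2\cdot3^su$,
$$\sum_ie^\beta p_i\le\sum_{j\ge0}2^{s+j+3}me^{-4^j\beta}\le2^{s+4}me^{-\beta}\le32\cdot6^se^{-4s}u\le u.$$
By independence, $\mathbb Ee^{\beta F}\le e^u$. Hence $\mathbb P(F\ge u)\le e^{u-\beta u}\le e^{-\Lambda}$. There are at most $|A|^2$ pairs $(s,k)$, so with probability at least $1-\delta/4$ we have $F<u$ for all of them. Assume this.

We show by induction that before round $s$,
$$|S|\le5\cdot2^sm,\qquad|G\setminus S|\le5m\sum_{j>s}(2/3)^j\le m/2.$$
Both statements hold initially. They imply $|S|\ge m/2$ and $u\le5(2/3)^sm\le m/4$.

Every accurate arm has $\hat\mu_i\le r^*+\eta_s/8$. More than $m/2-u\ge u$ arms of $S$ are accurate and good, and these have $\hat\mu_i\ge r^*-\eta_s/4$. Consequently
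$$r^*-\eta_s/4\le\lambda\le r^*+\eta_s/8.$$
All accurate good arms of $S$ survive, so fewer than $u$ good arms are lost.

An accurate arm with $\Delta_i>\eta_s$ has $\hat\mu_i<r^*-7\eta_s/8$ and is removed. The new size is at most $N(\eta_s)+u\le5\cdot2^{s-1}m$. This completes the induction and gives (2). If there are no rounds, (2) is immediate. □

**Algorithm 5**

Set $K_s=180\cdot3^s$. Draw a list of $K_{s_1}$ independent uniform elements of $P$. For $s=s_1,\dots,3$:

1. Keep at most the first $K_s$ remaining entries.
2. Sample each entry $\lceil128\eta_s^{-2}\log(1800\cdot6^s)\rceil$ times.
3. Delete the entries whose mean is more than $\eta_s/2$ below the largest mean.

Nominate the entry with the largest mean in the last round, together with that mean.

**Lemma 6.** *Algorithm 5 always takes $\mathcal O(\varepsilon^{-2})$ samples. Under (2), its nomination is sound with probability at least $9/10$.*

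*Proof.* The cost is $\mathcal O(3^{s_1}+\alpha^{-2}\sum_ss(3/4)^s)=\mathcal O(\alpha^{-2})$. Every estimate in every round $s$ has error at most $\eta_s/8$, except with probability $\sum_{s\ge3}2^{-s}/5=1/20$.

Extend the initial list to an infinite sequence of draws, and let $\tau$ be the index of its first good entry. Put $Z_{s_1}=\tau$. For $s<s_1$, let $Z_s$ count those of the first $\tau$ entries whose gap is at most $\eta_{s+1}$. These are geometric variables, and (2) and Lemma 1 give $\mathbb EZ_s\le10\cdot2^s$. By Markov's inequality, $Z_s\le K_s$ for all $s$, except with probability $\frac1{18}\sum_{s\ge3}(2/3)^s<1/20$.

Assume both events. If entry $\tau$ is sampled in round $s$, its mean is at least $r^*-\eta_s/4$, and no mean exceeds $r^*+\eta_s/8$. So it survives step 3, and all survivors have gap at most $\eta_s$. Since $Z_{s-1}\le K_{s-1}$, it also survives the next truncation.

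Entry $\tau$ therefore reaches the last round, where the errors are at most $\alpha$. The largest mean lies in $[r^*-2\alpha,r^*+\alpha]$, and its arm has gap at most $3\alpha$. □

*Proof of the upper bounds in Theorem 2.* Run Algorithm 3. If $A$ is a singleton, return its arm. Otherwise run Algorithm 4, and then Algorithm 1 with nominations from Algorithm 5. The error probability is at most $\delta/4+\delta/4+\delta/2$. The nominations cost $\mathcal O(L/\varepsilon^2)$, and $k\le\min\{32(D+1),M\}$. Lemmas 2 and 4–6, together with Remark 1, give both bounds. □

## VIII. Lower Bounds

In this section rewards are Gaussian with unit variance. We fix an $(\varepsilon,\delta)$-PAC algorithm and write $T_i$ for its number of samples from arm $i$.

**Statement 3** ([13, Lemma 1]). *For two vectors of expectations $\mu,\mu'$ and any event $E$ determined at termination,*
$$\tfrac12\sum_i(\mu_i-\mu_i')^2\,\mathbb E_\mu T_i\ge\mathrm{kl}\big(\mathbb P_\mu(E),\mathbb P_{\mu'}(E)\big),$$
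*where $\mathrm{kl}$ is the binary relative entropy.*

**Lemma 7.** *In the settings of both theorems, $T_{\rm avg}\ge q^{d-1}L/(12\varepsilon^2)$.*

*Proof.* We construct an instance with $r^*=0$ and a set $Z$ of $q^{d-1}+1$ optimal arms, such that raising any one of them to $2\varepsilon$ gives another admissible instance.

For $d\ge2$, let
$$f(x)=2\varepsilon\min\{1-x_d,\ 1+dq\,x_d-x_1-\dots-x_{d-1}\}.$$
On the grid, $f$ equals $2\varepsilon$ at the origin, vanishes on the layer $x_d=1$, and is nonpositive elsewhere. Take the concave function $\min\{f,0\}$ with any arrangement, and let $Z$ consist of the arms at the origin and on that layer. To raise $i\in Z$, exchange it with the arm at the origin and use $f$.

For $d=1$, take $\mu_0=\mu_1=0$, $\mu_i=-6\varepsilon(i-1)^2$ for $i\ge2$, and $Z=\{0,1\}$. Both raised sequences are concave in the given order.

In the base instance, all but at most one $i\in Z$ are returned with probability at most $1/2$. After $i$ is raised, it must be returned with probability at least $1-\delta$. For each such $i$, Statement 3 gives $2\varepsilon^2\,\mathbb ET_i\ge\frac12\log\frac1{4\delta}\ge L/6$. □

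**Lemma 8.** *In Theorem 1, $T_{\rm avg}=\Omega(n)$. In Theorem 2, $T_{\rm avg}=\Omega(D+\log n)$.*

*Proof.* Regard the output as one additional query.

On the grid, arrange all $k=n$ arms uniformly at random and use the function $f$ of Lemma 7. On the line, use $f(x)=-2\varepsilon x$ and shuffle the first $k=D+1$ arms. Exactly one arm is $\varepsilon$-optimal. The positions of the shuffled arms, in order of first query, form a uniform sample without replacement. So the first $\lfloor k/2\rfloor$ queries include that arm with probability at most $1/2$. This gives $T_{\rm avg}\ge0.4\lfloor k/2\rfloor$.

For the logarithmic term, let $\pi$ be the identity, let $h=\lfloor\log_2n\rfloor$, and draw $p$ uniformly from $\{0,\dots,2^h-1\}$. Let $I_j$ be the interval spanned by the dyadic block of $2^j$ integers containing $p$. The function
$$f(x)=-2\varepsilon\max_{0\le j\le h}n^j\operatorname{dist}(x,I_j)$$
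is concave, and only arm $p$ is $\varepsilon$-optimal. At an arm $x\ne p$, the maximum is attained at the largest $j$ with $x\notin I_j$.

Thus arms $x\ge2^h$ carry no information. For the other arms, $f(x)$ is determined by the leading binary digits of $p$, up to and including the first one that differs from $x$. Reveal these digits to the algorithm. The unrevealed digits stay uniform, so each query reveals at most two new digits in conditional expectation. A correct output reveals all $h$. Hence $2(T_{\rm avg}+1)\ge0.9h$, and Lemma 7 covers bounded $n$. □

The last proof adapts the idea of [10] that rewards can slowly deteriorate as an arm is sampled. Here they must afterwards be explained by an exact permutation of a concave sequence.

**Lemma 9.** *In Theorem 2, $T_{\max}=\Omega(\varepsilon^{-2}L\log^2(2+\min\{D,L\}))$.*

*Proof.* By Lemma 7 we may assume $\min\{D,L\}\ge256$. Let $J\ge2$ be the largest integer for which $k=4^J$ satisfies $2k\le D+1$ and $k^2\le L$. Then $J=\Theta(\log\min\{D,L\})$. Put $a=2\varepsilon/k$ and $\gamma=2\varepsilon/J$. With $f(x)=-ax$, every permutation of the first $2k$ arms is admissible.

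Suppose the algorithm never takes more than $T$ samples. For $0\le t\le T$, let $r(t)$ be the least integer $r\ge0$ with $t\le2^{r-J}T$. Define an artificial law $\mathbb Q$ as follows. The $t$-th sample of an arm $i<k$ has expectation $-ai-\gamma r(t)$, and every sample of an arm $i\ge k$ has expectation $-ai$.

*Targets.* After a run, give each arm a target $y_i$:

- if $i\ge k$, set $y_i=-ai$;
- if $i<k$ is the output, set $y_i=-ai-\gamma J$;
- for the other arms $i<k$, set $y_i=-ai-\gamma r(T_i)$.

At most $2^J$ targets differ from $-ai$. The target of the output is at most $-2\varepsilon$.

Consider the sum, over all samples, of the squared difference between the sample's $\mathbb Q$-expectation and the target of its arm. An arm $i<k$ other than the output contributes nothing if $r(T_i)=0$. If $r(T_i)=r\ge1$, it contributes at most
$$\gamma^2\sum_{j\le r}2^{j-J}T(r-j)^2\le6\gamma^22^{r-J}T\le12\gamma^2T_i.$$
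The output contributes at most $6\gamma^2T$. The whole sum is at most $18\gamma^2T$.

*An admissible instance.* Sort the first $2k$ arms by decreasing target, breaking ties by label, and put them in positions $0,\dots,2k-1$. Their targets are at least $-a(2k-1)$, and at most $2^J$ of them were lowered. Hence the target in position $j$ lies in $[-a(j+2^J),-aj]$.

Each expectation in the resulting instance is therefore within $2^Ja\le\min\{\gamma,\varepsilon/2\}$ of its target. In particular, the output is not $\varepsilon$-optimal in that instance.

At most $(J+1)^k\le e^{k^2/4}\le e^{L/4}$ instances can result. Fix one, $\mu$, for which the event $E$ of obtaining it satisfies $\mathbb Q(E)\ge e^{-L/4}$. The PAC property gives $\mathbb P_\mu(E)\le\delta$.

*Change of measure.* Let $g_t$ be the $\mathbb Q$-expectation of the sample at time $t$ minus its $\mu$-expectation, with $g_t=0$ after termination. It is determined before that sample is drawn. On $E$,
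$$\sum_tg_t^2\le2\cdot18\gamma^2T+2\gamma^2T=38\gamma^2T.$$
Let $\xi_t$ be the standard Gaussian noises under $\mathbb Q$, and define
$$R_\pm=\exp\Big(\pm\sum_tg_t\xi_t-\tfrac12\sum_tg_t^2\Big).$$
Then $\mathbb E_{\mathbb Q}R_+=1$ and $R_-=d\mathbb P_\mu/d\mathbb Q$. By the Cauchy–Schwarz inequality,
$$e^{-L/4-19\gamma^2T}\le\mathbb E_{\mathbb Q}\big[\mathbf 1_E\sqrt{R_+R_-}\big]\le\sqrt{\mathbb P_\mu(E)}\le e^{-L/2}.$$
Thus $T\ge LJ^2/(304\varepsilon^2)$. □

Lemmas 7–9 complete the proofs of Theorems 1 and 2.

## IX. Conclusion

Concavity lowers the cost of finding a near-optimal arm even when the positions of the arms are hidden. For 1-subgaussian arms on a cubic grid of fixed dimension $d$, with $\varepsilon\le1$ and $\delta\le1/10$, the optimal expected sample complexity is
$$\Theta\Big(n+\frac{n^{1-1/d}}{\varepsilon^2}\log\frac1\delta\Big).$$
On a line, knowing the positions to within $D$ replaces the term $n$ by $D+\log n$. A bound valid on every run multiplies the $\varepsilon$-dependent term by $\Theta(\log^2(2+\min\{D,\log(1/\delta)\}))$ on a line, and by only a constant in each fixed higher dimension.

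We have not closed the factor $d^2$ in Theorem 1, nor treated bounded displacement for $d\ge2$.

## References

[1] R. Szögi, "Stochastic recursive optimization: A structured multi-armed bandit problem," report supervised by B. Cs. Csáji.

[2] E. Even-Dar, S. Mannor, and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *Journal of Machine Learning Research*, vol. 7, pp. 1079–1105, 2006.

[3] S. Mannor and J. N. Tsitsiklis, "The sample complexity of exploration in the multi-armed bandit problem," *Journal of Machine Learning Research*, vol. 5, pp. 623–648, 2004.

[4] H. Zhang, Z. Zheng, and J. Lavaei, "Stochastic localization methods for convex discrete optimization via simulation," arXiv:2012.02427.

[5] A. Carpentier, C. Rouyer, A. Tsybakov, and A. Akhavan, "Sharp optimal algorithm for derivative-free stochastic convex optimization in one dimension," arXiv:2607.12938, 2026.

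[6] K. Jamieson, M. Malloy, R. Nowak, and S. Bubeck, "On finding the largest mean among many," arXiv:1306.3917, 2013.

[7] A. Carpentier and M. Valko, "Simple regret for infinitely many armed bandits," arXiv:1505.04627, 2015.

[8] Y. Zhao, C. J. Stephens, C. Szepesvári, and K.-S. Jun, "Revisiting simple regret: Fast rates for returning a good arm," in *International Conference on Machine Learning*, 2023.

[9] O. Grossman and D. Moshkovitz, "Amplification and derandomization without slowdown," in *IEEE Symposium on Foundations of Computer Science*, 2016.

[10] X.-Y. Gong and M. Sellke, "Asymptotically optimal pure exploration for infinite-armed bandits," arXiv:2306.01995, 2023.

[11] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

[12] Z. Karnin, T. Koren, and O. Somekh, "Almost optimal exploration in multi-armed bandits," in *International Conference on Machine Learning*, 2013.

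[13] E. Kaufmann, O. Cappé, and A. Garivier, "On the complexity of best-arm identification in multi-armed bandit models," *Journal of Machine Learning Research*, vol. 17, pp. 1–42, 2016.
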